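\documentclass[aps,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\haar}{\mathbb{E}_U}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{An elementary derivation of the hashing threshold of Haar-random quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under depolarizing noise, a Haar-random quantum code begins to lose coherent information exactly at the hashing bound. Sommers \emph{et al.} obtained the leading behavior of the coherent information on both sides of this threshold from the Weingarten calculus and a replica limit. We give a short rigorous proof of their formula, with explicit error terms, for every qudit dimension and code rate and for both depolarizing and fixed-weight errors. The proof applies the scalar Jensen inequality to the overlap between two corrupted code states, and bounds this overlap by symmetry. It needs no replicas, typical subspaces, decoupling theorem, or explicit Haar integral. For a fixed number of logical qudits, the same bound yields the scaling function of the transition. A separate short argument gives the R\'enyi thresholds for every real index $\alpha>1$ and for $\alpha=\infty$.
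\end{abstract}

\maketitle

\section{Introduction}

An error-correcting code exposed to noise of increasing strength defines a family of mixed states, and its threshold can be viewed as a phase transition within that family~\cite{Dennis,Fan}. The transition is diagnosed by the coherent information, a difference of two von Neumann entropies. Because these entropies involve the logarithm of a density matrix, they are often computed by evaluating integer moments and continuing in the number of replicas.

Sommers, Jacoby, Weinstein, Huse, and Gopalakrishnan~\cite{Sommers} carried out such a calculation for Haar-random codes. They found that the coherent information is, to leading order, a piecewise linear function of the entropy of the errors. In particular, the threshold sits at the hashing bound familiar from random stabilizer codes~\cite{BDSW}. Their derivation keeps the dominant terms of a Weingarten sum and then takes the replica limit. Rigorous routes to the same conclusion go through decoupling~\cite{Klesse,HHWY,BCY}. These treat general channels, and require either a truncation to typical errors or operator inequalities for the logarithm.

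Here we show that for Pauli noise a single scalar inequality suffices. The decohered state is a mixture $\tilde\rho=\sum_\mu P_\mu\rho_\mu$ of corrupted code states, and concavity of the logarithm gives
\[
S(\tilde\rho)\ge-\sum_\mu P_\mu\log\Tr(\rho_\mu\tilde\rho).
\]
Only pairwise overlaps appear on the right. On average, two different errors produce states that overlap no more than independent random states would. The resulting lower bound on the entropy matches the two obvious upper bounds, one below threshold and the other above it. Achievability, the converse, and the intermediate regime of finite-rate codes therefore all follow from one estimate.

In Sec.~\ref{sec:setup} we define the model and state the result. In Sec.~\ref{sec:bound} we prove the entropy bound, which we evaluate for fixed-weight errors in Sec.~\ref{sec:fixed} and for depolarizing noise in Sec.~\ref{sec:depol}. This completes the proof. Section~\ref{sec:post} treats the R\'enyi transitions past threshold, and Sec.~\ref{sec:discuss} compares our argument with earlier ones. The appendices prove the two supplementary theorems and are not needed for the main result.

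\section{Setup}\label{sec:setup}

We use the model of Ref.~\cite{Sommers}. The system $Q$ has $N$ qudits of dimension $q\ge2$, and $D=q^N$. Throughout, $\log$ has base $q$. A subsystem $L$ of $k$ qudits, $1\le k\le N$, is maximally entangled with a reference $R$, and the remaining qudits $A$ are in a fixed pure state. A Haar-random unitary $U$ on $Q$ produces the encoded state
\begin{equation}
\ket{\Psi_{RQ}}=(\id_R\otimes U)\ket{\Phi_{RL}}\ket{0_A}.
\end{equation}
For $X=Q$ or $X=RQ$, its density matrix $\rho_X$ is a normalized projector of rank $r$ in a space of dimension $d$, with
\begin{equation}
(r,d)=\begin{cases}(q^k,\,q^N), & X=Q,\\ (1,\,q^{N+k}), & X=RQ.\end{cases}
\end{equation}
We will treat the two cases together.

The errors are the $D^2$ generalized Pauli operators $E_\mu$ on $Q$, with $E_0=\id$. They are unitary and satisfy $\Tr E_\mu^\dagger E_\nu=D\delta_{\mu\nu}$. A uniformly random error replaces $Q$ by the maximally mixed state. Since $\rho_R$ is also maximally mixed, for either $X$ we have
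\begin{equation}\label{eq:twirl}
\frac1{D^2}\sum_\mu E_\mu\rho_XE_\mu^\dagger=\frac{\id}{d}.
\end{equation}
A Pauli channel with error probabilities $P_\mu$ produces
\begin{equation}
\tilde\rho_X=\sum_\mu P_\mu E_\mu\rho_XE_\mu^\dagger .
\end{equation}
We write $h=-\sum_\mu P_\mu\log P_\mu$ for the entropy of the errors. The weight $w$ of an error is the number of qudits on which it acts nontrivially.

The \emph{fixed-weight} channel is uniform over the $\Omega(w)=\binom Nw(q^2-1)^w$ errors of weight $w$, so $h=\log\Omega(w)$. The \emph{depolarizing} channel of strength $0<p<1$ has
\begin{equation}\label{eq:depol}
P_\mu=(1-p)^Ne^{-bw(\mu)},\quad b=\ln\frac{(q^2-1)(1-p)}{p}.
\end{equation}
In this case $h=NH(p)$, where
\begin{equation}
H(p)=-(1-p)\log(1-p)-p\log\frac{p}{q^2-1}.
\end{equation}
The endpoints $p=0,1$ are fixed-weight channels.

Our diagnostic is the coherent information $I_c=S(\tilde\rho_Q)-S(\tilde\rho_{RQ})$, where $S(\rho)=-\Tr\rho\log\rho$. When $k-I_c\to0$, the logical state can be recovered with entanglement fidelity tending to one~\cite{SW}. The values predicted in Ref.~\cite{Sommers} for the two entropies are
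\begin{equation}
S_X^*=\min\{h+\log r,\ \log d\},
\end{equation}
and their difference is
\begin{equation}\label{eq:Istar}
I_c^*=\begin{cases}k, & h\le N-k,\\ N-h, & N-k\le h\le N+k,\\ -k, & h\ge N+k.\end{cases}
\end{equation}
Let $\Delta_Q=|h-(N-k)|$ and $\Delta_{RQ}=|h-(N+k)|$ be the distances to the two kinks.

\begin{theorem}\label{thm:main}
For $X=Q,RQ$, the deficit $\delta_X=S_X^*-S(\tilde\rho_X)$ is nonnegative for every $U$. For the fixed-weight channel,
\begin{equation}\label{eq:fixed}
\haar\,\delta_X\le\log\left(1+q^{-\Delta_X}\right).
\end{equation}
For the depolarizing channel and every $0<s\le1$,
\begin{equation}\label{eq:main}
\haar\,\delta_X\le\frac{q^{-s\Delta_X}\,e^{s^2b^2N/8}}{s\ln q}.
\end{equation}
In both cases $\haar|I_c-I_c^*|\le\haar\,\delta_Q+\haar\,\delta_{RQ}$.
\end{theorem}

For fixed $q$ and $p$, the choice $s=N^{-1/2}$ shows that the error in Eq.~\eqref{eq:Istar} is $O(\sqrt N)$, uniformly in $k$. If $h/N$ stays a fixed distance from $1\pm k/N$, a small fixed $s$ shows that the error is exponentially small in $N$. By Markov's inequality, these statements also describe typical individual codes.

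\section{Entropy from pairwise overlaps}\label{sec:bound}

Fix $X$ and any Pauli channel. We drop the subscript $X$ and write $\rho_\mu=E_\mu\rho E_\mu^\dagger$.

An entropy is at most the logarithm of the dimension, so $S(\tilde\rho)\le\log d$. The standard bound on the entropy of a mixture~\cite[Thm.~11.10]{NC} gives $S(\tilde\rho)\le h+\sum_\mu P_\mu S(\rho_\mu)=h+\log r$. Hence $\delta\ge0$.

For the lower bound we need one property of the ensemble.

\begin{lemma}
If $\mu\ne\nu$, then $\haar\Tr(\rho_\mu\rho_\nu)\le1/d$.
\end{lemma}

\begin{proof}
Let $g(E)=\haar\Tr(\rho E\rho E^\dagger)$. The overlap in question is $g(E_\mu^\dagger E_\nu)$, and $E_\mu^\dagger E_\nu$ is a traceless unitary.

All traceless unitaries $E$ on $Q$ give the same value $g_0$. Indeed, the distribution of $\rho$ is invariant under unitaries on $Q$, so we may take $E=\operatorname{diag}(z_1,\dots,z_D)$. Then $g(E)=\sum_{ij}c_{ij}z_i\bar z_j$, and invariance under permutations of the basis forces $c_{ij}=u+v\delta_{ij}$. Thus $g(E)=u|\Tr E|^2+vD=vD$.

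By Eq.~\eqref{eq:twirl}, the mean of $g$ over all Pauli operators is $1/d$. The identity has $g(\id)=1/r\ge1/d$, so the common value $g_0$ of the others is at most $1/d$.
\end{proof}

Since $\Tr\rho_\mu^2=1/r$, the lemma gives
\begin{equation}
\haar\Tr(\rho_\mu\tilde\rho)\le\frac{P_\mu}{r}+\frac1d .
\end{equation}
Now let $\tilde\rho$ have eigenvalues $\lambda_n$ and eigenvectors $\ket n$. For $P_\mu>0$, the numbers $\bra n\rho_\mu\ket n$ form a probability distribution on the nonzero eigenvalues. Jensen's inequality gives
\[
\Tr(\rho_\mu\log\tilde\rho)=\sum_n\bra n\rho_\mu\ket n\log\lambda_n\le\log\Tr(\rho_\mu\tilde\rho).
\]
We average over $U$, use Jensen's inequality again, and sum over $\mu$ with weights $P_\mu$. The result is
\begin{equation}\label{eq:key}
\boxed{\ \haar S(\tilde\rho)\ge-\sum_\mu P_\mu\log\left(\frac{P_\mu}{r}+\frac1d\right).\ }
\end{equation}

To compare this with $S^*$, factor $P_\mu/r$ out of the parentheses if $S^*=h+\log r$, and factor out $1/d$ otherwise. Because $\Delta=|h+\log r-\log d|$, we obtain
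\begin{equation}\label{eq:deficit}
\haar\,\delta\le\sum_\mu P_\mu\log\left[1+q^{-\Delta}\,(q^hP_\mu)^{\mp1}\right],
\end{equation}
with the upper sign in the first case.

\section{Fixed-weight error ensemble}\label{sec:fixed}

For a uniform distribution, $q^hP_\mu=1$ for every error that occurs. Equation~\eqref{eq:deficit} is then exactly Eq.~\eqref{eq:fixed}.

Thus each entropy is within one bit of its predicted value on average, at every $N$, $k$, and $w$. Since $\log\Omega(w)=NH(w/N)+O(\log N)$, the prediction agrees to leading order with that for depolarizing noise at $p=w/N$.

\section{Depolarizing error channel}\label{sec:depol}

For the distribution in Eq.~\eqref{eq:depol}, $q^hP_\mu=e^{-b(w-pN)}$, and the weight $w$ is binomial with parameters $N$ and $p$. For $x\ge0$ and $0<s\le1$ we have
\[
s\ln(1+x)\le\ln(1+x^s)\le x^s .
\]
Writing $\langle\cdot\rangle$ for the average over $w$, Eq.~\eqref{eq:deficit} therefore gives
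\begin{equation}
\haar\,\delta\le\frac{q^{-s\Delta}}{s\ln q}\left\langle e^{\pm sb(w-pN)}\right\rangle .
\end{equation}
Hoeffding's bound~\cite{Hoeffding}, $\langle e^{t(w-pN)}\rangle\le e^{t^2N/8}$ for all real $t$, yields Eq.~\eqref{eq:main}. Finally, $I_c-I_c^*=\delta_{RQ}-\delta_Q$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\medskip
To read off the threshold, let $k/N\to\kappa<1$ and define $p_c$ by the hashing condition $H(p_c)=1-\kappa$. For fixed $p<p_c$, the average of $k-I_c$ vanishes exponentially in $N$. For fixed $p>p_c$,
\begin{equation}
\frac{\haar I_c}{k}\to\max\left\{-1,\frac{1-H(p)}{\kappa}\right\}<1,
\end{equation}
where the limit is $-1$ if $\kappa=0$. For qubits at zero rate, $p_c\approx0.189$.

For fixed $k$, the step in Eq.~\eqref{eq:Istar} is rounded by fluctuations of the error weight. Reference~\cite{Sommers} argued that the rounding has width $N^{-1/2}$ and observed this numerically. In Appendix~\ref{app:window} we deduce the scaling function from Eq.~\eqref{eq:key}.

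\begin{theorem}\label{thm:window}
Fix $q$, $k$, and a real number $x$, and let $H(p_c)=1$. For depolarizing noise of strength $p=p_c+x\sqrt{p_c(1-p_c)/N}$,
\begin{equation}
\lim_{N\to\infty}\haar\big|I_c-k[1-2G(x)]\big|=0,
\end{equation}
where $G$ is the standard normal distribution function.
\end{theorem}

\section{Postselection past threshold}\label{sec:post}

Reference~\cite{Sommers} also computed the R\'enyi entropies $S_\alpha(\rho)=(1-\alpha)^{-1}\log\Tr\rho^\alpha$, and related their singularities to the success probability of postselection. Let $h_\alpha$ be the R\'enyi entropy of the distribution $P_\mu$, and set
\begin{equation}
S^*_{X,\alpha}=\min\{h_\alpha+\log r,\ \log d\}.
\end{equation}
Pairwise overlaps do not suffice to treat large $\alpha$. One integration by parts does, as we show in Appendix~\ref{app:renyi}.

\begin{theorem}\label{thm:renyi}
For any Pauli channel, $X=Q,RQ$, and $1<\alpha\le\infty$, we have $S_\alpha(\tilde\rho_X)\le S^*_{X,\alpha}$ for every $U$. Moreover,
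\begin{equation}
S^*_{X,\alpha}-\haar S_\alpha(\tilde\rho_X)\le
\begin{cases}\frac{\alpha}{\alpha-1}\log(4\alpha), & \alpha<\infty,\\[3pt] 1+\log(8N), & \alpha=\infty.\end{cases}
\end{equation}
\end{theorem}

For depolarizing noise $h_\alpha=NH_\alpha(p)$, where $H_\alpha(p)$ is the R\'enyi entropy of the single-qudit error distribution. The entropy density of $\tilde\rho_Q$ therefore saturates when $H_\alpha(p)=1-k/N$. At $\alpha=\infty$ this gives the detection threshold $p_d=1-q^{k/N-1}$ of Refs.~\cite{Sommers,Turkeshi}.

\section{Discussion}\label{sec:discuss}

The coding transition of a Haar-random code is determined by the competition between the two terms in Eq.~\eqref{eq:key}. An error with $P_\mu/r\gg1/d$ contributes its own surprisal to the entropy, while a much less likely error contributes only to a maximally mixed background. This agrees with the picture of bands and a reservoir in Ref.~\cite{Sommers}. Our results concern entropies. We have not proved the Marchenko-Pastur shape proposed there for individual bands, or the correctability of the postselected states.

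\subsection{Relation to other works}

The formulas for $S_X^*$, $I_c^*$, and $S^*_{X,\alpha}$ are those of Ref.~\cite{Sommers}. The exact value of $g_0$ also appears there, in the averaged weight enumerators. The annealed $\alpha=2$ transition at finite circuit depth is studied in Ref.~\cite{Sauliere}.

That random codes achieve the hashing rate is well known. Klesse~\cite{Klesse} and Hayden, Horodecki, Winter, and Yard~\cite{HHWY} prove it by restricting to typical errors, bounding a trace distance by a second moment, and applying Uhlmann's theorem. Our lemma is a stripped-down form of Klesse's use of invariance to evaluate that second moment. Ma, Tan, and Wright~\cite{MTW} use matrix concentration to prove an operator-norm statement below the Hamming bound, which Theorem~\ref{thm:main} does not imply.

The closest rigorous result we know is the relative-entropy decoupling theorem of Berta, Cheng, and Yao~\cite[Thm.~3]{BCY}; see also Ref.~\cite{HePradhan}. Applied to the channel and to its complement, each with and without $R$, it gives bounds of the same form as Eq.~\eqref{eq:main}. The contribution of Theorem~\ref{thm:main} is therefore its proof. Their theorem is much more general. Its proof moves the Haar average inside an operator logarithm, evaluates a two-copy Haar integral, and invokes the trace inequality of Ref.~\cite{Cheng}. In Sec.~\ref{sec:bound} we condition on the error first. The argument of the logarithm then becomes a number, and none of these steps is needed.

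Moving a random-coding average inside a logarithm, and then using $\ln(1+x)\le x^s/s$, is a known technique in classical channel resolvability and privacy amplification~\cite{Hayashi06,Hayashi11,HouKramer}. The classical version of the overlap bound on the entropy of a mixture appears in Ref.~\cite{Huber}. Appendix~\ref{app:renyi} adapts the integration-by-parts proof of the noncommutative Khintchine inequality~\cite{vanHandel,HuangTropp} to a weighted version of the matrix studied in Ref.~\cite{MTW}.

\subsection{Generalizations}

Theorems~\ref{thm:main} and~\ref{thm:window} depend on the ensemble only through the lemma, which involves a second moment of $U$. They therefore hold for every unitary two-design. For prime $q$ this includes the Clifford group~\cite{GAE}, so the same proof shows that Haar-random and random stabilizer codes share their threshold and scaling function.

Equation~\eqref{eq:deficit} holds for every Pauli channel, including correlated ones, and Eq.~\eqref{eq:fixed} holds for every uniform distribution on a set of Pauli errors. For example, erasing $m$ specified qudits is equivalent to applying a uniformly random Pauli error to them. Setting $h=2m$ in Eq.~\eqref{eq:Istar} then gives the fixed-size erasure formula of Ref.~\cite{Sommers}.

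\appendix

\section{The critical window}\label{app:window}

We prove Theorem~\ref{thm:window}. Call an error \emph{likely} if $P_\mu\ge q^{-N+N^{1/4}}$ and \emph{unlikely} if $P_\mu\le q^{-N-N^{1/4}}$. We have
\[
-\log P_\mu=NH(p)+(w-pN)H'(p),
\]
with $H'(p_c)>0$. By the central limit theorem, $-\log P_\mu-N$, measured in units of $H'(p_c)\sqrt{Np_c(1-p_c)}$, is asymptotically normal with mean $x$ and variance one. The total probabilities of the two classes thus tend to $1-G$ and $G$, where $G=G(x)\in(0,1)$. Let $\sigma$ and $\tau$ be the states of $RQ$ conditioned on a likely and an unlikely error, respectively. We apply Eq.~\eqref{eq:key} to each conditional distribution $P'_\mu$.

For likely errors, $r/(dP'_\mu)\le q^{k-N^{1/4}}\to0$ for both choices of $X$. Both entropies of $\sigma$ therefore approach their upper bounds $h'+\log r$, where $h'$ is the entropy of $P'$. Hence $\haar|I_c(\sigma)-k|\to0$.

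For unlikely errors and $X=RQ$, we have $dP'_\mu=O(q^{-N^{1/4}})$, so $\log d-\haar S(\tau)\to0$. Pinsker's inequality, $\|\tau-\id/d\|_1^2\le2\ln q\,[\log d-S(\tau)]$, then gives $\haar\|\tau-\id/d\|_1\to0$.

There are at most $q^{N-N^{1/4}}$ likely errors, so the projector $\Pi$ onto the support of $\sigma_Q$ has rank $o(D)$. Consequently
\[
\tau'=\frac{\id_R}{q^k}\otimes\frac{\id_Q-\Pi}{\Tr(\id_Q-\Pi)}
\]
is within $o(1)$ of $\id/d$ in trace norm. The state $\omega=(1-G)\sigma+G\tau'$ thus satisfies $\haar\|\tilde\rho_{RQ}-\omega\|_1\to0$. Its two components have orthogonal supports on $Q$, so the mixing entropies cancel and
\[
I_c(\omega)=(1-G)I_c(\sigma)-Gk .
\]
By the Alicki-Fannes inequality~\cite{AF}, two states at trace-norm distance $\epsilon\le1$ have coherent informations that differ by at most $4\epsilon k-2\epsilon\log\epsilon-2(1-\epsilon)\log(1-\epsilon)$. Since $k$ is fixed and $|I_c|\le k$, the theorem follows.\hfill$\square$

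\section{R\'enyi thresholds}\label{app:renyi}

We prove Theorem~\ref{thm:renyi}, first for finite $\alpha$. Write $\rho=WW^\dagger$, where $W=UW_0$ and $W_0$ is a fixed $d\times r$ matrix with $W_0^\dagger W_0=\id_r/r$. Define
\begin{equation}
M=\sum_\mu\sqrt{P_\mu}\,E_\mu W\otimes\bra\mu,\qquad
Y=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}.
\end{equation}
Then $MM^\dagger=\tilde\rho$ and $\Tr|Y|^{2\alpha}=2\Tr\tilde\rho^\alpha$.

The matrix $M^\dagger M$ has the same nonzero eigenvalues as $\tilde\rho$, and its diagonal entries are the numbers $P_\mu/r$, each repeated $r$ times. By convexity, $\Tr\tilde\rho^\alpha\ge r^{1-\alpha}\sum_\mu P_\mu^\alpha$. Together with $S_\alpha\le\log d$, this proves $S_\alpha(\tilde\rho)\le S_\alpha^*$.

For the lower bound, choose a Hermitian basis $T_j$ of operators on $Q$ with $\Tr T_jT_l=\delta_{jl}/D$. Completeness reads $\sum_jT_jOT_j=(\Tr O)\,\id/D$. Let $\partial_j$ be the derivative along $U\mapsto e^{itT_j}U$, so that $\partial_jW=iT_jW$. Completeness and the orthogonality of the errors give
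\begin{align}
\sum_j\partial_j^2Y&=-Y,\\
\sum_j(\partial_jY)^2&=\Sigma\equiv\frac{\id_d}{d}\oplus\left(\frac{\id_r}{r}\otimes\operatorname{diag}(P_\mu)\right).\label{eq:sigma}
\end{align}

Let $f(y)=y|y|^{2\alpha-2}$, which is continuously differentiable. Haar invariance implies $\haar\,\partial_j\Tr[(\partial_jY)f(Y)]=0$. Summing over $j$, we obtain
\begin{align}
\haar\Tr|Y|^{2\alpha}&=\haar\sum_j\Tr[(\partial_jY)\,\partial_jf(Y)]\nonumber\\
&=\haar\sum_{j,m,n}\frac{f(y_m)-f(y_n)}{y_m-y_n}\,|(\partial_jY)_{mn}|^2 .
\end{align}
The second line is the usual formula for the derivative of a matrix function~\cite[Thm.~V.3.3]{Bhatia}, written in an eigenbasis of $Y$ with eigenvalues $y_m$. The quotient means $f'(y_m)$ when $y_m=y_n$. By the mean value theorem it is at most $2\alpha(|y_m|^{2\alpha-2}+|y_n|^{2\alpha-2})$. Equation~\eqref{eq:sigma} and H\"older's inequality now give
\begin{align}
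\haar\Tr|Y|^{2\alpha}&\le4\alpha\,\haar\Tr\left(\Sigma|Y|^{2\alpha-2}\right)\nonumber\\
&\le4\alpha\,(\Tr\Sigma^\alpha)^{1/\alpha}\left(\haar\Tr|Y|^{2\alpha}\right)^{1-1/\alpha}.
\end{align}
Since $\Tr\Sigma^\alpha=d^{1-\alpha}+r^{1-\alpha}\sum_\mu P_\mu^\alpha\le2q^{(1-\alpha)S_\alpha^*}$, rearranging yields
\begin{equation}
\haar\Tr\tilde\rho^\alpha\le(4\alpha)^\alpha q^{(1-\alpha)S_\alpha^*}.
\end{equation}
Taking logarithms and applying Jensen's inequality proves the claim for finite $\alpha$.

For $\alpha=\infty$, the upper bound follows by taking a limit. For the lower bound, use $S_\infty\ge(1-1/\alpha)S_\alpha$ and $S_\alpha^*\ge S_\infty^*$ at $\alpha=2N$. Because $S_\infty^*\le2N$, this gives $\haar S_\infty\ge S_\infty^*-1-\log(8N)$.\hfill$\square$

\end{document}
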